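# A Short Proof of the Binomial Bound for an Ensemble of Random Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Dhurandhar's bounds on the moments of the generalization error of an ensemble of random decision trees rest on one inequality, which bounds the probability of predicting a given class in terms of a binomial tail. We prove it in three sentences, without computing the probability that the class wins and without comparing binomial distributions. The proof gives the inequality exactly as published whenever a class needs at least half of the votes to win. This is the assumption implicit in the original derivation, and it always holds for majority voting between two classes. For plurality voting among $c\ge3$ classes we show that the published inequality can fail. There the same proof gives the inequality with the vote fraction $1/2$ replaced by $1/c$, and no larger fraction is valid in general.

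**Keywords** random decision trees, moments, majority vote, binomial tail

## 1 Introduction

In an ensemble of random decision trees, introduced by Fan et al. [7], the attributes tested by each tree are drawn without looking at the data. The training sample serves only to label the leaves. This makes the method cheap to run and also convenient to analyze.

Dhurandhar and Dobra [5] reduced the first moment of the generalization error of a learning algorithm to the probability that it assigns a given input $x$ to a given class $y$. They evaluated this probability for a single random decision tree in [4]. For an ensemble of $T$ trees, the direct extension of their formula has exponentially many terms in $T$. Dhurandhar [3, Theorem 1] therefore replaced it by an upper bound involving a single binomial tail. In his experiments the resulting error bounds were tighter than those of Breiman [1].

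The only proof of this theorem that we know of is the one in [3]. It writes down the exact probability that $y$ wins on each sample and then maximizes it over a set of samples, which requires the monotonicity of binomial tails. We instead exhibit an event on which $y$ loses, chosen to have *the same probability for every sample in the set*. There is then nothing to maximize.

The ingredients have precedents. Conditioning on the sample is the central idea of [3], and it is standard for randomized ensembles; see Lopes [9], and Cannings and Samworth [2], who also allow vote thresholds other than one half. Our event comes from enlarging the set of paths that favor $y$. This is a finite form of the classical coupling of binomial variables, as presented by Klenke and Mattner [8, Section 1.1] and Doerr [6, Lemma 7]. Our contribution is to apply that idea to the paths themselves, so that neither the exact winning probability nor a comparison lemma is needed.

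One point about scope matters. The analysis in [3] is said to cover any number of classes, with the most frequent vote winning. Its derivation, however, equates winning with receiving at least $T/2$ votes, and with three or more classes a winner may receive fewer. We prove the published inequality for every voting rule under which $y$ needs at least $T/2$ votes. We show that it is false in general for multiclass plurality voting, and our theorem includes the corrected inequality for that case.

Section 2 describes the model. Section 3 reviews the earlier derivation, then states and proves the theorem. Section 4 gives the counterexample for plurality voting, and Section 5 compares the two proofs.

**Table 1** Notation.

| Symbol | Meaning |
|---|---|
| $d$, $c$ | Numbers of attributes and of classes |
| $T$, $h$ | Number of trees and their height, $h\le d$ |
| $S$, $N$ | Training sample and its size |
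| $\zeta$ | The ensemble classifier |
| $q=\binom dh$ | Number of possible paths for an input |
| $m_h(S)$ | Number of paths that classify $x$ into $y$ on sample $S$ |
| $P_{\mathcal Z(N)}$ | Probability over both the sample and the trees |

## 2 Preliminaries

We use the model and notation of [3], and make the requirement on the voting rule explicit.

### 2.1 Ensemble of Random Decision Trees

Each attribute is categorical, or continuous with split points fixed in advance. We may therefore regard the set of possible samples of size $N$ as finite. A tree is grown to height $h$ by giving each internal node an attribute drawn uniformly from those not used by its ancestors. The $T$ trees are grown independently of one another and of $S$. Each leaf is labeled with the most frequent class among the sample points that reach it. Ties and empty leaves are resolved by a fixed order on the classes; Section 3.4 covers other conventions.

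Fix an input $x$ and a class $y$. The *path* taken by $x$ in a tree is the set of $h$ attributes tested on the way to its leaf. That leaf contains the sample points that agree with $x$ on these attributes. So, given $S$, the path determines the tree's vote. Every ordered list of $h$ distinct attributes is equally likely to be tested, and every path has $h!$ orderings. Hence, *given $S$, the paths taken in the $T$ trees are independent and uniform among the $q$ possible paths.*

A voting rule has *quota* $t$, where $0<t\le T$, if it never outputs $y$ when fewer than $t$ trees vote for $y$. However ties between classes are broken:

- Majority voting between two classes has quota $T/2$.
- For any number of classes, a rule that requires at least half of the votes has quota $T/2$.
- Plurality voting among $c$ classes has quota $T/c$, since the largest vote count is at least the average.

We write

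$$
B(t,T,p)=\sum_{i=\lceil t\rceil}^{T}\binom Ti p^i(1-p)^{T-i}
$$

for the probability of at least $t$ successes in $T$ independent trials with success probability $p$.

### 2.2 Generic Expressions

For a classifier that always outputs a class, the generalization error $GE(\zeta)$ is its probability of misclassifying an independent test point $(X,Y)$. Conditioning on $X$ and on the prediction gives the expression of [5],

$$
E_{\mathcal Z(N)}[GE(\zeta)]=\sum_{x}P[X=x]\sum_y P_{\mathcal Z(N)}[\zeta(x)=y]\;P[Y\ne y\mid X=x].
$$

All the weights are nonnegative, so upper bounds on $P_{\mathcal Z(N)}[\zeta(x)=y]$ give an upper bound on the first moment. The second moment involves, in the same way, the joint probability of predictions at two inputs.

## 3 Characterizing an Ensemble of Random Decision Trees

We first list the steps of the earlier derivation for comparison. None of them is assumed in our proof.

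### 3.1 The Earlier Derivation

Given a set of samples of probability $\alpha$, the argument of [3, Section 3.3] runs as follows.

1. Expand $P_{\mathcal Z(N)}[\zeta(x)=y]$ as a sum over all samples (equation (8) there).
2. Identify the winning probability on each sample $S$ with $B(T/2,T,m_h(S)/q)$ (equation (9)).
3. Split the sum, bounding this probability by its maximum on the set and by $1$ elsewhere (equation (10)).
4. Identify the maximizer of this probability with the maximizer of $m_h(S)$. This uses the fact that $B(T/2,T,p)$ is nondecreasing in $p$. That fact is left implicit in [3] and needs its own argument, such as differentiation or a coupling [6, 8].
5. Replace $\alpha$ by any $\beta\le\alpha$ (equation (12)).

### 3.2 Main Result

**Theorem 1** *Suppose that the voting rule has quota $t$. Let $A$ be a set of samples of probability $\alpha$, and let $m\in\{0,\dots,q\}$ satisfy $m_h(S)\le m$ for all $S\in A$. Then, for $0\le\beta\le\alpha$,*

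$$
P_{\mathcal Z(N)}[\zeta(x)=y]\le\beta\,B\!\left(t,T,\frac mq\right)+(1-\beta). \tag{1}
$$

Let $S_{max}$ maximize $m_h$ on $A$. Taking $t=T/2$ and $m=m_h(S_{max})$ gives

$$
P_{\mathcal Z(N)}[\zeta(x)=y]\le\beta\,B\!\left(\frac T2,T,\frac{m_h(S_{max})}q\right)+(1-\beta), \tag{2}
$$

which is the inequality of [3, Theorem 1]. Taking $t=T/c$ gives the bound for plurality voting among $c$ classes.

### 3.3 Derivation of the Bound

Write $B=B(t,T,m/q)$.

*Proof of Theorem 1.* Fix $S\in A$ and mark exactly $m$ of the $q$ paths, including all those that classify $x$ into $y$. Each tree independently takes a marked path with probability $m/q$, so with probability $1-B$ fewer than $t$ trees do, and in that case $\zeta(x)\neq y$. Since this holds for every $S\in A$,

$$
1-P_{\mathcal Z(N)}[\zeta(x)=y]\;\ge\;\alpha(1-B)\;\ge\;\beta(1-B),
$$

which is (1). ∎

### 3.4 Practical Considerations

**Ties at the leaves.** The proof uses only that an unmarked path cannot vote for $y$. Tied or empty leaves may therefore be labeled in any way, even by random choices shared between trees, provided that $m_h(S)$ counts every path that can vote for $y$.

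**Choice of parameters.** A procedure for choosing $A$ and computing $\beta$ and $m_h(S_{max})$, based on Bonferroni's inequality, is described in [3]. It supplies inputs to the theorem and is not part of either proof.

**Pairs of inputs.** An analogous bound for the second moment is mentioned in [3] without a formula. Marking gives the following one.

Let $\zeta$ and $\zeta'$ be ensembles of $T$ trees with quota $t$ for $y$ and $y'$, respectively. They are trained on samples $S$ and $S'$, possibly equal, and the collection of all tree structures is independent of $(S,S')$. Let $A$ be a set of pairs $(S,S')$ of probability $\alpha\ge\beta\ge0$, and let $m,m'\in\{0,\dots,q\}$. Suppose that, throughout $A$, at most $m$ paths classify $x$ into $y$ on $S$, and at most $m'$ paths classify $x'$ into $y'$ on $S'$. With $B'=B(t,T,m'/q)$,

$$
P[\zeta(x)=y\wedge\zeta'(x')=y']\le\beta C+(1-\beta). \tag{3}
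$$

Here we may always take $C=\min(B,B')$, including when $\zeta=\zeta'$. We may take $C=BB'$ if the two ensembles are grown independently.

To see this, fix a pair in $A$ and mark $m$ paths for $x$ and $m'$ paths for $x'$ as before. For both predictions to occur, each ensemble must take at least $t$ marked paths. These two events have probabilities $B$ and $B'$, so their intersection has probability at most $C$. Averaging over $A$, at least one prediction fails to occur with probability at least $\beta(1-C)$, which is (3).

## 4 A Counterexample for Plurality Voting

This section is not needed for Theorem 1. It shows that the condition on the voting rule cannot be dropped from (2). The mechanism is the familiar one that a large plurality vote selects the most likely class, even if that class has probability below one half; see Neeman [10] for much more general results of this kind.

**Proposition 2** *Consider plurality voting among $c\ge2$ classes, with any tie-breaking. Let $1/c<\theta\le1$ and $\varepsilon>0$. There are a distribution, an input $x$ of positive probability, a class $y$, parameters $d,h,N,T$, and a set $A$ of samples of probability $\alpha$ such that*

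$$
P_{\mathcal Z(N)}[\zeta(x)=y]>1-\varepsilon
\quad\text{but}\quad
\alpha B\!\left(\theta T,T,\frac{m_h(S_{max})}{q}\right)+(1-\alpha)<\varepsilon .
$$

*In particular, taking $\theta=1/2$, inequality (2) can fail for every $c\ge3$.*

*Proof.* Choose an integer $r\ge1$ with $p=(r+1)/(cr+1)<\theta$. Take $d=cr+1$ binary attributes and $h=1$, so that $q=d$. Let $x=(0,\dots,0)$. For $1\le j\le d$, let $u_j$ be the input with $0$ in coordinate $j$ and $1$ elsewhere.

Give label $y$ to $x$ and to $r+1$ of the $u_j$, and give each other label to $r$ of the remaining $u_j$. Let $x$ have probability $1/(2d+1)$ and each $u_j$ probability $2/(2d+1)$. Let $A$ consist of the samples in which every $u_j$ occurs more often than $x$. By the law of large numbers, $\alpha\to1$ as $N\to\infty$.

The leaf of the path $\{j\}$ contains only the copies of $u_j$ and of $x$, so on $A$ it carries the label of $u_j$. Thus $m_h(S)/q=p$ for every $S\in A$. Given such a sample, each tree independently votes for $y$ with probability $p$ and for each other class with probability $r/d<p$.

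The conditional probability $w_T$ that $y$ receives strictly more votes than every other class is therefore the same for all $S\in A$ and all $N$. By the law of large numbers, $w_T\to1$ and $B(\theta T,T,p)\to0$ as $T\to\infty$. Hence, as $N,T\to\infty$,

$$
P_{\mathcal Z(N)}[\zeta(x)=y]\ge\alpha w_T\to1,
\qquad
\alpha B(\theta T,T,p)+(1-\alpha)\to0. \qquad ∎
$$

## 5 Discussion

Our proof shares with [3] the conditioning on the sample and the count of independent trials. It counts marked paths instead of votes, so only one binomial distribution appears. This removes the exact winning probability of step 2, the maximization of step 3 and the monotonicity lemma of step 4. No auxiliary random variables take their place, since the trees already supply the randomness that a coupling would need. Bounding the probability of losing also lets us ignore the samples outside $A$ and makes the passage from $\alpha$ to $\beta$ immediate.

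The original argument is already elementary, so the saving is modest in absolute terms. It does remove the most delicate step. The identity in step 2 depends on how a tied vote is resolved when $T$ is even, and it fails for multiclass plurality voting. Marking needs only a necessary condition for winning, so one argument gives both the published bound for quota $T/2$ and the corrected bound for plurality voting.

## References

1. L. Breiman. Random forests. *Machine Learning*, 45(1):5–32, 2001.
2. T. Cannings and R. Samworth. Random-projection ensemble classification. *Journal of the Royal Statistical Society, Series B*, 2017. arXiv:1504.04595.
3. A. Dhurandhar. Bounds on the moments for an ensemble of random decision trees. *Knowledge and Information Systems*, 2015. Section and equation numbers refer to the manuscript accepted in June 2014.
4. A. Dhurandhar and A. Dobra. Probabilistic characterization of random decision trees. *Journal of Machine Learning Research*, 9:2321–2348, 2008.
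5. A. Dhurandhar and A. Dobra. Semi-analytical method for analyzing models and model selection measures based on moment analysis. *ACM Transactions on Knowledge Discovery from Data*, 2009.
6. B. Doerr. An elementary analysis of the probability that a binomial random variable exceeds its expectation. arXiv:1712.00519.
7. W. Fan, H. Wang, P. Yu and S. Ma. Is random model better? On its accuracy and efficiency. In *Proceedings of the Third IEEE International Conference on Data Mining*, 2003.
8. A. Klenke and L. Mattner. Stochastic ordering of classical discrete distributions. arXiv:0903.1361.
9. M. Lopes. Estimating a sharp convergence bound for randomized ensembles. arXiv:1303.0727.
10. J. Neeman. A law of large numbers for weighted plurality. arXiv:1106.5423.
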